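\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{An iterated-logarithm law for hard-decision channel splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ copies of a discrete memoryless channel be combined, split into subchannels with equiprobable binary inputs, and decoded in $L$ stages, with no communication between decoders of the same stage. We ask how close the sum cutoff rate per channel use can come to capacity. The channel is assumed to have positive capacity and an output reachable from every input.

When the subchannels deliver hard decisions, as in Pinsker's scheme, the smallest gap over all label maps is asymptotic to $\sigma\sqrt{2\ln^{(L)}n/n}$ as the $L$-fold iterated logarithm $\ln^{(L)}n$ grows. Here $\sigma^2$ is the channel dispersion. The best order, $n^{-1/2}$, is reached if and only if $L\ge\ln^*n-O(1)$.

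With soft decisions the factor $2$ can be removed. We prove that the resulting gap is optimal for $L=1$, which is Massey's complete separation, and for every $L$ among linear maps on the binary erasure channel.
\end{abstract}

\section{Introduction}
Let $V:{\cal X}\to{\cal Y}$ be a discrete memoryless channel (DMC) with capacity $C$ and capacity-achieving output distribution $q$. We write $\log$ for the base-2 logarithm and $h$ for the binary entropy function. Put
\[
\imath(x;y)=\log\frac{V(y|x)}{q(y)},
\]
and extend $\imath$ additively to blocks. Given the input $x$, the variable $\imath(x;Y)$ has mean at most $C$. Let $v(x)$ be its variance. The {\sl dispersion} $\sigma^2$ is the minimum of $\sum_xP(x)v(x)$ over capacity-achieving distributions $P$ \cite{Strassen}, \cite{PPV}.

We assume throughout that
\begin{equation}\label{assume}
C>0,\qquad \min_xV(y_0|x)>0\ \text{ for some }y_0\in{\cal Y}.
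\end{equation}
This covers every binary-input DMC with $0<C<1$ and every nontrivial $M$-ary erasure channel. It implies $\sigma>0$. Otherwise we would have $V(y_0|x)=2^Cq(y_0)$ on the support of a minimizing $P$, and averaging over $P$ would give $C=0$.

Consider a channel from an equiprobable bit to an observation $O$. Its cutoff rate, which limits sequential decoding with bounded average computation \cite{Gallager}, is
\[
R_0=1-\log(1+b),\qquad b=\sum_o\sqrt{P(o|0)P(o|1)}.
\]
Pinsker \cite{Pinsker} and Massey \cite{Massey} showed that the sum of such rates can be increased by splitting a channel among decoders that work in isolation. Ar{\i}kan \cite{Arikan05} arranged the decoders in a chain, each passing its decisions to the next, and asked how fast the sum approaches capacity as more copies of $V$ are combined. We study how the answer depends on the number of times that decisions are passed on.

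\subsection{Pinsker's example}
The following rough calculation shows what to expect. It is made precise in Section~\ref{sec:direct}.

\begin{Example}
Take a good block code of length $n$ with $nC-t\sigma\sqrt n$ information bits. Its error probability is about $e^{-t^2/2}$. In Pinsker's scheme, each decoded bit goes to its own sequential decoder. A bit with error probability $p$ loses on the order of $\sqrt p$ in cutoff rate. The sum cutoff rate therefore falls short of $nC$ by about
\[
t\sigma\sqrt n+ne^{-t^2/4},
\]
and the best choice is $t\approx\sqrt{2\ln n}$.

Now enlarge this code by adding information bits, until the backoff $t$ is much smaller. Decode the new bits first, and pass the decisions to the decoders of the old bits. Those decoders see the original code. Only the $O(\sqrt{n\ln n})$ new bits are exposed to errors of the larger code. The shortfall is now about
\[
t\sigma\sqrt n+\sqrt{n\ln n}\;e^{-t^2/4},
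\]
and the best choice is $t\approx\sqrt{2\ln\ln n}$.
\end{Example}

\subsection{Outline}
Each further stage replaces $t^2$ by roughly twice its logarithm. Our main result is that, with hard decisions, no label map does better, even in the leading constant.

Section~\ref{sec:model} gives the framework and the theorems. Section~\ref{sec:direct} gives the construction. Section~\ref{sec:converse} proves the converse by removing the stages one at a time. Section~\ref{sec:end} discusses earlier work and what is left open.

\section{Splitting in $L$ stages}\label{sec:model}
An {\sl $(n,L)$ scheme} consists of independent bits $\bU=(U_1,\ldots,U_m)$, a label map $f:\{0,1\}^m\to{\cal X}^n$, and a partition of the indices into stages $G_1,\ldots,G_L$. The number $m$ and the map $f$ are arbitrary, and stages may be empty. The bits are equiprobable unless stated otherwise. The word $\bX=f(\bU)$ is sent over $n$ copies of $V$, and $\bY$ is received.

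Let $\bU_{<l}$ denote the bits of the stages before $G_l$. For $i\in G_l$, subchannel $i$ has input $U_i$ and an output $O_i$ of one of two kinds.
\begin{itemize}
\item In a {\sl soft} scheme, $O_i=(\bY,\bU_{<l})$.
\item In a {\sl hard} scheme, $O_i$ is a one-bit function of $(\bY,\bU_{<l})$, chosen by the designer.
\end{itemize}
Let $R_i$ be the cutoff rate of subchannel $i$ for its input distribution. The {\sl deficit} of the scheme is
\[
\Delta=nC-\sum_iR_i,
\]
so the gap to capacity per channel use is $\Delta/n$. Its infimum over schemes of each kind is denoted $\Delta_{\rm soft}(n,L)$ or $\Delta_{\rm hard}(n,L)$.

Pinsker's scheme is hard with $L=1$. Massey's splitting is a case of soft decoding with $L=1$. The binary schemes of \cite{Arikan05} are soft, with one bit in each stage.

Define
\[
\lambda_0=n,\qquad \lambda_j=\max\{1,\ln\lambda_{j-1}\},
\]
and let $\ln^*n$ be the least $j$ with $\lambda_j=1$. The letter $K$ denotes positive constants that depend only on $V$ and may change from line to line. We always take $n$ sufficiently large in terms of $V$.

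\begin{Theorem}[Hard decisions]\label{thm:hard}
Under \eqref{assume},
\[
\Delta_{\rm hard}(n,L)=(1+o(1))\,\sigma\sqrt{2n\lambda_L}
\]
as $\lambda_L\to\infty$, uniformly in $n$ and $L$. Moreover, for every $L\ge1$,
\[
\sqrt{n\lambda_L}/K\le\Delta_{\rm hard}(n,L)\le K\sqrt{n\lambda_L}.
\]
In particular, a gap $O(n^{-1/2})$ is achievable if and only if $L\ge\ln^*n-O(1)$.
\end{Theorem}

\begin{Theorem}[Soft decisions]\label{thm:soft}
Assume \eqref{assume}.

(a) For every $L\ge1$,
\[
\sqrt n/K\le\Delta_{\rm soft}(n,L)\le\sigma\sqrt{n\lambda_L}+K\sqrt n.
\]

(b) $\Delta_{\rm soft}(n,1)=(1+o(1))\,\sigma\sqrt{n\ln n}$. If $V$ has binary input, the same formula gives the least one-stage deficit over bijections $f:\{0,1\}^n\to\{0,1\}^n$ and independent input bits with arbitrary distributions.

(c) If $V$ is a binary erasure channel (BEC), the least deficit over soft $(n,L)$ schemes with linear $f$ is $(1+o(1))\,\sigma\sqrt{n\lambda_L}$ as $\lambda_L\to\infty$, uniformly in $n$ and $L$.
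\end{Theorem}

To treat the two theorems together, put $\gamma=2$ for hard schemes and $\gamma=1$ for soft schemes.

\section{Nested random codes}\label{sec:direct}
We construct schemes with
\begin{equation}\label{upper}
\Delta\le\sigma\sqrt{\gamma n\lambda_L}+K\sqrt n.
\end{equation}
By leaving surplus stages empty, we may assume $\lambda_{L-1}>1$. Then $\sum_{j=1}^L1/\lambda_j\le K$. For $1\le j\le L$, set
\[
t_j=\sqrt{\gamma(\lambda_j+2\ln\lambda_j)},\qquad
k_j=\lfloor nC-t_j\sigma\sqrt n\rfloor.
\]
Take $m=k_L$, and let the last $j$ stages contain $k_j$ bits in total. The $j$th stage from the end then has at most $K\sqrt{n\lambda_{j-1}}$ bits. This also holds for $j=1$.

Draw the words $f(\bu)$ independently from $P^n$, where $P$ achieves capacity and attains $\sigma^2$. At the $j$th stage from the end, $2^{k_j}$ labels are consistent with the earlier bits. Declare $\bu$ if it is the only one of these with
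\[
\imath(f(\bu);\bY)>k_j+4\log n.
\]
Otherwise declare an erasure.

Since $t_j=O(\sqrt{\ln n})$, Bernstein's inequality shows that the true label fails the test with probability at most $2e^{-t_j^2/2}$. By Markov's inequality and the union bound, some false label passes with probability at most $n^{-4}$.

For a bit that is erased with probability $r$ and wrong with probability $p$, we have $b\le r+2\sqrt p$. The unquantized output has no larger a value of $b$. In the hard case, we replace each erasure by $0$ and count it as an error. In both cases, Jensen's inequality bounds the average of $b_i$ over $f$ by
\[
K\big(e^{-t_j^2/(2\gamma)}+n^{-2}\big)\le\frac{K}{\lambda_j\sqrt{\lambda_{j-1}}}.
\]
Hence some $f$ has $\sum_ib_i\le K\sqrt n$. Since $R_i\ge1-b_i\log e$ and $t_L\le\sqrt{\gamma\lambda_L}+K$, we obtain \eqref{upper}.

Only pairwise independence of the words was used. On a BEC we may therefore take $f$ to be a uniformly random affine map. Its constant term does not affect the soft cutoff rates, so a linear map attains \eqref{upper} with $\gamma=1$.

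For binary-input $V$, we can also make $f$ bijective. By \eqref{assume}, $H(P)>C$. The probability that $f(\bU)$ is shared with another label is at most
\[
\Pr\{P^n(\bX)>2^{-n(H(P)+C)/2}\}+2^{m-n(H(P)+C)/2},
\]
which is exponentially small. Move the labels that collide to distinct unused words, and keep the decoders. The probabilities above change by exponentially small amounts. Finally, add $n-m$ constant input bits and extend $f$ to a bijection.

\section{The converse}\label{sec:converse}
Fix a scheme. We may assume
\begin{equation}\label{small}
\Delta\le2\sigma\sqrt{n\lambda_L},
\end{equation}
since otherwise all the claimed lower bounds hold. We may also assume that the rows of $V$ are distinct, since merging equal rows changes no subchannel.

The plan is as follows. We show that most symbols of $\bX$ can be recovered from $\bY$ even over a slightly worse channel. It follows that $I(\bX;\bY)$ is nearly the same on the two channels, so it is limited by the worse one.

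\subsection{Accounting for the deficit}
Write $I_i=I(U_i;O_i)$, so that $R_i\le I_i$. Because the inputs are independent,
\[
I(\bU_A;\bY|\bU_{<l})\ge\sum_{i\in A}I_i\qquad(A\subseteq G_l).
\]
The chain rule gives
\begin{equation}\label{chain}
nC-\Delta=\sum_iR_i\le\sum_iI_i\le I(\bX;\bY)\le nC.
\end{equation}
In particular, $I(\bU_{G_l};\bY|\bU_{<l})$ exceeds $\sum_{i\in G_l}I_i$ by at most $\Delta$. Thus, for any partition $G_l=A\cup B$,
\begin{equation}\label{badinfo}
I(\bU_B;\bY|\bU_{<l},\bU_A)\le\Delta+\sum_{i\in B}I_i.
\end{equation}

Let $P_{\bX}$ be the type of $\bX$. Conditioning on it gives $I(\bX;\bY)\le n\E I(P_{\bX},V)+K\log n$. By \eqref{small} and \eqref{chain}, $P_{\bX}$ converges in probability to the set of capacity-achieving distributions. Put $\bar v(\bx)=\frac1n\sum_kv(x_k)$. Then, uniformly over the schemes considered,
\begin{equation}\label{type}
\bar v(\bX)\ge\sigma^2-o(1)\ \text{ with probability }1-o(1).
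\end{equation}
So far we have not used that the bits are equiprobable.

Call $i$ {\sl good} if $I_i\ge1/2$, and {\sl bad} otherwise. Let $p_i$ be the least error probability in guessing $U_i$ from $O_i$.

\begin{Lemma}\label{lem:account}
There are at most $2nC$ good indices, and
\[
\sum_{\rm good}b_i+\sum_{\rm bad}I_i\le14\Delta.
\]
Also $p_i\le b_i^{\gamma}$ for every $i$, and $\Delta\ge\sqrt n/K$.
\end{Lemma}

\begin{IEEEproof}
The count follows from \eqref{chain}. Put $H_i=1-I_i$. Since $h(p)\le2\sqrt{p(1-p)}$, we have $H_i\le b_i$. Also
\[
I_i-R_i=\log(1+b_i)-H_i.
\]
The function $\log(1+x)-x$ is concave and vanishes at $0$ and $1$. It follows that $I_i-R_i\ge I_i/6$ for bad $i$, and that $I_i-R_i\ge b_i/14$ if $b_i\le3/4$. For good $i$ with $b_i>3/4$, the difference exceeds $1/4$. Sum these bounds and use \eqref{chain}.

The bound $p_i\le b_i$ always holds. For a binary output with crossover probabilities $\alpha,\alpha'$ of mean $p$,
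\[
b_i^2\ge\alpha+\alpha'-2\alpha\alpha'\ge2p(1-p)\ge\min\{p,1-p\}\ge p_i.
\]

For the last claim, let $A$ and $B$ be the sets of all good and all bad indices. Then $|A|\ge nC-15\Delta$. The chain rule gives $H(\bU_A|\bY,\bU_B)\le14\Delta$. This entropy is the mean of the nonnegative variable
\[
|A|-\imath(\bX;\bY)+\log\frac{P(\bY|\bU_B)}{q^n(\bY)}.
\]
The negative part of the last term has mean at most $1$. Hence
\[
29\Delta+1\ge\E\big(nC-\imath(\bX;\bY)\big)^+.
\]
By \eqref{type} and the central limit theorem given $\bX$, the right side is at least $(\sigma/\sqrt{2\pi}-o(1))\sqrt n$.
\end{IEEEproof}

\subsection{Test channels}
Put $s(\bx)=\max\{\sigma,\sqrt{\bar v(\bx)}\}$ and $\beta=(\min_xV(y_0|x))^{-1/2}$. Let $\bar\imath(x)$ be the mean of $\imath(x;Y)$ under $V$. For $t,\delta\ge0$, define
\begin{align*}
V_{t,0}(y|x)&=V(y|x)\Big[1-\frac{t\,(\imath(x;y)-\bar\imath(x))}{s\sqrt n}\Big],\\
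V_{t,\delta}(y|x)&=(1-\delta)V_{t,0}(y|x)+\delta\,1\{y=y_0\}.
\end{align*}
We use $s=s(\bX)$, so transmission is memoryless given $s(\bX)$. We call $V_{t,\delta}$ a {\sl test channel} of {\sl level} $t+\beta\delta\sqrt n$. Only levels up to $\ln n$ will occur.

Write a test channel as $V'=V(1+\xi)$. Then $\xi(x,Y)$ has mean zero under $V(\cdot|x)$. If the level is at most $T$, the triangle inequality gives, for each transmitted $\bx$,
\begin{equation}\label{xi}
|\xi|\le KT/\sqrt n,\qquad \sum_k\E_V\,\xi(x_k,Y)^2\le T^2.
\end{equation}
Probabilities and informations under $V'$ are written $\Pr'$ and $I'$.

\begin{Lemma}\label{lem:measure}
Let $V'$ have level at most $T$, where $1\le T\le\ln n$. Put
\[
\Lambda=e^{T^2/2+T^{3/2}+1},\quad
{\cal E}=\Big\{\prod_k(1+\xi(X_k,Y_k))\le\Lambda\Big\}.
\]
Then $\Pr'({\cal E}^c)\le2/T$. Also $\Pr'({\cal A}\cap{\cal E})\le\Lambda\Pr({\cal A})$ for every event ${\cal A}$ determined by $(\bU,\bY)$.
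\end{Lemma}

\begin{IEEEproof}
The product is the likelihood ratio, which proves the second claim. Given $\bX$, its natural logarithm is a sum of independent terms. By \eqref{xi} and Taylor expansion, under $V'$ this sum has mean at most $T^2/2+1$ and variance at most $2T^2$. Apply Chebyshev's inequality.
\end{IEEEproof}

Let $Z_l$ consist of $s(\bX)$ and the bits of the first $l$ stages. Thus $Z_0=s(\bX)$. Under a test channel, let $\bU'$ be a conditionally independent copy of $\bU$ given $(\bY,Z_l)$, and put $\bX'=f(\bU')$. Define
\[
e_l(T)=\sup\frac1n\sum_k{\Pr}'\{X_k\ne X'_k\},
\]
where the supremum is over test channels of level at most $T$. This measures the uncertainty in $\bX$ once $l$ stages are known. Note that $e_L(T)=0$.

\begin{Lemma}\label{lem:area}
Let $Z$ be a function of $\bU$ that determines $Z_0$. If $V'$ has level at most $T\le\ln n$, then
\[
|I'(\bX;\bY|Z)-I(\bX;\bY|Z)|\le KT\sqrt n.
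\]
For $Z=Z_0$ and $V'=V_{T,0}$, the bound improves to $KT\sqrt{n\,e_0(T)}$.
\end{Lemma}

\begin{IEEEproof}
Differentiate along the channels $V(1+u\xi)$, $0\le u\le1$. Let $\psi_k$ be the value of $\xi/(1+u\xi)$ at $(X_k,Y_k)$. Posterior probabilities sum to one, so the derivative of the information is
\[
\sum_k\E_u\big[\psi_k\log P_u(\bX|\bY,Z)\big].
\]
The ratio $P_u(\bX|\bY,Z)/P_u(X_k|\bY,Z)$ does not depend on $Y_k$. Moreover, $\psi_k$ has mean zero given $\bU$ and the other outputs. We may therefore replace $\bX$ by $X_k$ in the $k$th term. The absolute value of the derivative is then at most
\[
\frac{KT}{\sqrt n}\sum_kH_u(X_k|\bY,Z).
\]
This proves the first bound.

In the second case, the path consists of the test channels $V_{uT,0}$. Fano's inequality gives $H_u(X_k|\bY,Z_0)\le K\sqrt{\Pr_u\{X_k\ne X_k'\}}$. Sum over $k$ and use concavity.
\end{IEEEproof}

Under $V'=V_{T,0}$, comparison with the output law $q^n$ gives
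\begin{align*}
I'(\bX;\bY|Z_0)&\le\E\sum_kD\big(V'(\cdot|X_k)\,\|\,q\big)\\
&\le nC-T\sqrt n\,\E\frac{\bar v(\bX)}{s(\bX)}+KT^2.
\end{align*}
Also $H(Z_0)\le K\log n$, because $Z_0$ is a function of the type. Combining these facts with \eqref{chain}, \eqref{type} and Lemma~\ref{lem:area}, we get, for $1\le T\le\ln n$,
\begin{equation}\label{goal}
\Delta\ge T\sqrt n\,\big(\sigma-o(1)-K\sqrt{e_0(T)}\big).
\end{equation}
It remains to show that $e_0(T)$ is small for $T$ slightly below $\sqrt{\gamma\lambda_L}$.

\subsection{Removing one stage}
Fix a stage $l$, a number $1\le T\le\ln n$, and a test channel $V'$ of level at most $T$. Generate $(\bU,\bY)$ under $V'$. Let $\bU'$ be a conditionally independent copy of $\bU$ given $\bY$ and $Z=Z_{l-1}$, and put $\bX'=f(\bU')$. The joint law is unchanged when $\bU$ and $\bU'$ are exchanged.

Let $F$ be the indicator that both $(\bX,\bY)$ and $(\bX',\bY)$ lie in the event ${\cal E}$ of Lemma~\ref{lem:measure}. Then $\Pr'\{F=0\}\le4/T$. For $A\subseteq G_l$, put
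\[
M_A=(F,\,F\cdot\bU'_A),\qquad M=M_{G_l}.
\]
Let $S$ contain each coordinate with probability $\delta$, independently of everything else. Define
\[
\kappa=I'(M;\bY_S\,|\,\bU,S,\bY_{S^c}).
\]

The next lemma is the main step. The idea is that, for $F=1$, the message $M$ lets us recover $\bX'$ without seeing $\bY_S$. If $\bX'$ is far from $\bX$, this reveals much about the noise on $S$, so $\kappa$ must be large.

\begin{Lemma}\label{lem:remove}
Suppose that one of the following holds.
\begin{itemize}
\item $l=L$ and $\delta=1$. In this case put $\bar e=0$.
\item $l<L$, $\delta>0$, and $T+\beta\delta\sqrt n\le T^+\le\ln n$. In this case put $\bar e=e_l(T^+)$.
\end{itemize}
Then
\[
\frac1n\sum_k{\Pr}'\{X_k\ne X_k'\}\le K\Big(\bar e+\frac1T+\sqrt{\frac{\kappa}{\delta n}}\,\Big).
\]
\end{Lemma}

\begin{IEEEproof}
{\sl Step 1: estimating $\bX'$ without $\bY_S$.}
Suppose first that $l<L$. Form $\tilde{\bY}$ by replacing the outputs on $S$ with $y_0$. The channel from $\bX'$ to $\tilde{\bY}$ is a test channel $V''$ of level at most $T^+$.

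Draw $\bX^*$ from the posterior of $\bX'$ given $(Z,\bU'_{G_l},\tilde{\bY})$. Its mean fraction of symbol errors is at most $\bar e$. Conditioning on $k\in S$ changes the law of $(\bU',\tilde{\bY})$ by the density
\[
\frac{1\{\tilde Y_k=y_0\}}{V''(y_0|X'_k)}\le2\beta^2.
\]
Thus it increases $\Pr'\{X_k^*\ne X_k'\}$ by at most this factor. If $l=L$, simply take $\bX^*=\bX'$, which is determined by $(Z,\bU'_{G_l})$.

Set $\tilde{\bX}=\bX^*$ when $F=1$, and let $\tilde{\bX}$ be a fixed word otherwise. Then $\tilde{\bX}$ is generated from $(Z,M,S,\bY_{S^c})$ and independent randomness. For an independent uniform coordinate $J$,
\begin{equation}\label{estimate}
\omega:={\Pr}'\{\tilde X_J\ne X'_J\,|\,J\in S\}\le2\beta^2\bar e+4/T.
\end{equation}

{\sl Step 2: the estimate says little about the noise on $S$.}
Given $(\bU,S,\bY_{S^c})$, the outputs on $S$ have the product law $\prod_{k\in S}V'(\cdot|X_k)$. Let $\pi_k$ be the law of $Y_k$ when $\tilde{\bX}$ is given as well. Divergence from a product law is at least the sum of the marginal divergences. Together with data processing, this gives
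\[
\kappa\ge\delta n\,\E\big[D(\pi_J\,\|\,V'(\cdot|X_J))\,\big|\,J\in S\big].
\]
Let $\tilde\mu$ be the law of $(X_J,\tilde X_J,Y_J)$ given $J\in S$. By Pinsker's inequality, convexity and \eqref{xi},
\begin{multline}\label{pinsker}
\sum_{x,x',y}\big|\tilde\mu(x,x',y)-\tilde\mu(x,x')V(y|x)\big|\\
\le\sqrt{\frac{2\kappa}{\delta n}}+\frac{KT}{\sqrt n}=:\zeta.
\end{multline}

{\sl Step 3: symmetry.}
Let $\mu$ be the law of $(X_J,X_J',Y_J)$. It is unaffected by conditioning on $J\in S$, so its $\ell_1$ distance from $\tilde\mu$ is at most $2\omega$. By \eqref{pinsker}, $\mu(x,x',y)$ is within $\ell_1$ distance $\zeta+4\omega$ of $\mu(x,x')V(y|x)$.

But $\mu$ is symmetric in $x$ and $x'$. It is therefore equally close to $\mu(x,x')V(y|x')$, and
\[
\sum_{x,x'}\mu(x,x')\,\|V(\cdot|x)-V(\cdot|x')\|_1\le2\zeta+8\omega.
\]
The rows of $V$ are distinct, so $\mu\{x\ne x'\}\le K(\zeta+\omega)$. Now use \eqref{estimate} and $T/\sqrt n\le1/T$.
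\end{IEEEproof}

We next bound $\kappa$ in terms of the deficit. Write $\Gamma=(\bU,S,\bY_{S^c})$.

\begin{Lemma}\label{lem:split}
For any partition $G_l=A\cup B$,
\[
\kappa\le H'(M_A|\Gamma)+\Delta+\sum_{i\in B}I_i+KT\sqrt n.
\]
\end{Lemma}

\begin{IEEEproof}
The message $M$ is a function of $(M_A,\bU_B')$. Hence
\[
\kappa\le H'(M_A|\Gamma)+H(\bU_B)-H'(\bU'_B|M_A,\bU,S,\bY).
\]
In the last entropy, replace $M_A$ by $(F,\bU_A')$, and then remove $F$ at a cost of at most one bit. The two copies are conditionally independent, so
\[
\kappa\le H'(M_A|\Gamma)+1+I'(\bU_B;\bY,Z,\bU_A).
\]
The part of the last information that depends on the channel is
\[
I'(\bX;\bY|Z,\bU_A)-I'(\bX;\bY|Z_l).
\]
By Lemma~\ref{lem:area}, it changes by at most $KT\sqrt n$ when $V'$ is replaced by $V$. Under $V$, independence of the inputs gives
\[
I(\bU_B;\bY,Z,\bU_A)\le H(Z_0)+I(\bU_B;\bY|\bU_{<l},\bU_A).
\]
Apply \eqref{badinfo}.
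\end{IEEEproof}

Lemmas~\ref{lem:measure}--\ref{lem:split} and \eqref{goal} do not require equiprobable bits. For equiprobable bits, we take $A$ to be the set of good indices of $G_l$.

\begin{Lemma}\label{lem:cost}
The entropy $H'(M_A|\Gamma)$ is at most
\begin{itemize}
\item[(i)] $1+K\Lambda^{1/2}\Delta$ for a hard scheme;
\item[(ii)] $K+K\Lambda\Delta\log n$ for a soft scheme;
\item[(iii)] $1+K\Lambda\Delta\log(1/\theta)+2\theta\delta n$ for a soft linear scheme on a BEC, for any $0<\theta\le1/2$.
\end{itemize}
\end{Lemma}

\begin{IEEEproof}
Put $r_i=\Pr'\{F=1,\,U_i\ne U_i'\}$. Then
\begin{equation}\label{bitwise}
H'(M_A|\Gamma)\le1+\sum_{i\in A}h(r_i),\qquad r_i\le2\Lambda p_i.
\end{equation}
For the second inequality, use the guess of $U_i$ from $O_i$ that is optimal under $V$. The two copies have the same $O_i$. If they disagree at $i$, the guess is wrong for one of them, and Lemma~\ref{lem:measure} applies.

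Part (i) now follows from Lemma~\ref{lem:account} and $h(r)\le2\sqrt r$. Part (ii) follows in the same way from
\begin{equation}\label{hbound}
h(r)\le r\log n+2/n.
\end{equation}

In case (iii), subchannel $i$ is a BEC with erasure probability $b_i$. Let $N$ be the number of bits in $A$ that are not determined by $(\bY,\bU_{<l})$. By Lemmas~\ref{lem:account} and~\ref{lem:measure}, $\E'[FN]\le14\Lambda\Delta$.

Consider the labels that vanish on the earlier stages and whose images vanish at all unerased coordinates outside $S$. Their restrictions to $A$ form a linear space, which is determined by $\Gamma$ and contains $\bU_A\oplus\bU_A'$. The remaining outputs impose at most $|S|$ more linear constraints, after which only $N$ bits of $A$ can be nonzero. The dimension $r$ of the space is therefore at most $N+|S|$.

Choose $r$ coordinates that determine the members of this space. On them, $\bU_A\oplus\bU_A'$ has weight at most $N$. Give each pattern of weight $w$ the probability $\theta^w/(1+\theta)^r$. The negative logarithm of the probability of the actual pattern is at most
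\[
N\log(1/\theta)+2\theta(N+|S|).
\]
Multiply by $F$, take expectations, and add one bit for $F$.
\end{IEEEproof}

\subsection{Proofs of the theorems}
We first treat together hard schemes, soft schemes with $L=1$, and soft linear schemes on a BEC.

Fix $0<\epsilon<1/2$, and suppose that $\lambda_L$ is sufficiently large in terms of $V$ and $\epsilon$. Then $\lambda_{j-1}=e^{\lambda_j}$ for $1\le j\le L$. Put
\[
T_j=\sqrt{(1-\epsilon)\gamma\lambda_j},\qquad
D_j=e_{L-j}(T_j),\qquad D_0=0.
\]
We apply Lemma~\ref{lem:remove} to stage $l=L-j+1$ with $T=T_j$. For $j=1$, take $\delta=1$. For $j>1$, take
\[
T^+=T_{j-1},\qquad \delta=\frac{T_{j-1}}{2\beta\sqrt n}.
\]
This choice is allowed because $T_j\le T_{j-1}/2$. In both cases,
\begin{align*}
\delta n&\ge\sqrt n\,e^{\lambda_j/2}/K,\\
\Lambda^{1/\gamma}&\le\exp\big((1-\epsilon)\lambda_j/2+K\lambda_j^{3/4}\big).
\end{align*}

Now use \eqref{small} and Lemmas~\ref{lem:account}, \ref{lem:split} and~\ref{lem:cost}. In case (ii) of Lemma~\ref{lem:cost} we have $j=1$, so $\log n\le2\lambda_j$. In case (iii), take $\theta=e^{-\lambda_j}$. All three cases give
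\[
\kappa\le K\Lambda^{1/\gamma}\lambda_j^{3/2}\sqrt n+2e^{-\lambda_j}\delta n\le\frac{\delta n}{\lambda_j}.
\]
This holds for every test channel of level at most $T_j$. Lemma~\ref{lem:remove} therefore yields
\[
D_j\le K_1\big(D_{j-1}+\lambda_j^{-1/2}\big),
\]
where $K_1$ depends only on $V$.

Since $\lambda_L$ is large, $2K_1e^{-\lambda_j/2}\le\lambda_j^{-1/2}$ for all $j\le L$. Induction gives $D_j\le2K_1\lambda_j^{-1/2}$, with no dependence on the number of stages. In particular, $e_0(T_L)\to0$ as $\lambda_L\to\infty$. By \eqref{goal},
\[
\Delta\ge(1-o(1))\,\sigma\sqrt{(1-\epsilon)\gamma n\lambda_L}.
\]
As $\epsilon$ is arbitrary, this matches \eqref{upper}. When $\lambda_L$ is bounded, the last claim of Lemma~\ref{lem:account} supplies the required order.

This proves Theorem~\ref{thm:hard} and all the assertions of Theorem~\ref{thm:soft} about equiprobable bits.

{\sl Arbitrary input distributions.}
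It remains to prove the second lower bound in Theorem~\ref{thm:soft}(b). We need the following fact. For each $\eta>0$ there is $c_\eta>0$ such that every channel with a binary input of any distribution satisfies
\begin{equation}\label{biased}
I\ge\eta\quad\Longrightarrow\quad I-R_0\ge c_\eta\,p.
\end{equation}
Here $I$ is the mutual information and $p$ is the least error probability.

To prove it, let $a$ be the prior probability of the input $1$, and let $\pi$ be its random posterior probability. Put $g=2a(1-a)$ and
\[
\rho=\big(\sqrt{a\pi}+\sqrt{(1-a)(1-\pi)}\big)^2.
\]
Then
\begin{align*}
I&=h(a)-\E h(\pi),\\
R_0&=-\log\E\rho=-\log(1-g+gb).
\end{align*}
We have $h(a)\ge-\log(1-g)$, $\E h(\pi)\le b$, and $p\le b$. In the region where $g/(1-g)>0.9$ and $b<0.1$, it follows that
\[
I-R_0\ge\log(1+0.9b)-b\ge p/5.
\]

The laws of $\pi$ that have $I\ge\eta$ and lie outside this region form a weakly compact set, on which $I-R_0$ is continuous. Moreover,
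\[
R_0\le\E[-\log\rho]\le I.
\]
Equality on the right requires $\pi\in\{0,a,1\}$ almost surely. Equality on the left requires $\rho$ to be constant. Together they force either $I=0$, or $a=1/2$ and $b=0$. Both possibilities lie outside the compact set, so $I-R_0$ has a positive minimum there. This proves \eqref{biased}.

Now take $L=1$, $m=n$, $\delta=1$, $T=\sqrt{(1-\epsilon)\ln n}$, and $A=\{i:I_i\ge\eta\}$. By \eqref{chain} and \eqref{biased}, $\sum_{i\in A}p_i\le\Delta/c_\eta$. Lemma~\ref{lem:split}, together with \eqref{small}, \eqref{bitwise} and \eqref{hbound}, gives $\kappa\le\eta n+o(n)$.

By Lemma~\ref{lem:remove}, $e_0(T)\le K\sqrt\eta+o(1)$. Insert this in \eqref{goal}, let $n\to\infty$, and then let $\eta,\epsilon\to0$. This completes the proof of Theorem~\ref{thm:soft}.

\section{Concluding remarks}\label{sec:end}
Under \eqref{assume}, Pinsker's architecture has the best leading term among hard schemes without cancellation. Soft decisions improve that term by exactly a factor $\sqrt2$. A single round of cancellation gains an unbounded factor over both. For hard schemes with equiprobable binary inputs, every further round replaces $\lambda_L$ by its logarithm, until about $\ln^*n$ stages have been used.

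Multistage decoding is due to Imai and Hirakawa \cite{Imai}. Wachsmann et al.\ \cite{Wachsmann} compare it with parallel decoding of the levels, and \cite{Origin} gives an account of the schemes of Pinsker and Massey. Channel polarization \cite{Arikan09} made the cutoff rate gains practical, and large kernels bring the exponent of the gap arbitrarily close to $1/2$ \cite{Fazeli}, \cite{GRY}. Those constructions do not limit the number of cancellation stages as we do. They have efficient decoders, whereas our label maps are random and we make no claim about their complexity.

Our construction uses the standard threshold decoder \cite{PPV} in the regime of moderate deviations \cite{Altug}. The closest earlier converse that we know is that of Sahai and Grover \cite{Sahai}. They show by a change of measure that a bit error probability which is a sufficiently high power of the gap forces a decoder to examine on the order of $\log(1/{\rm gap})/{\rm gap}^2$ outputs. This is the order of our one-stage bound.

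Perturbations of the channel at scale $n^{-1/2}$ are also used in \cite{KOP}. The derivative in Lemma~\ref{lem:area} is the one behind the generalized area theorem \cite{Measson}, and the symmetry between the input and a posterior sample is standard. The new step is Lemma~\ref{lem:remove}, which carries recoverability from one stage to the preceding one.

Two cases remain open. For soft schemes with $L\ge2$, we have proved a matching converse only for linear maps on the BEC. The obstacle is the factor $\log n$ in Lemma~\ref{lem:cost}(ii), which pays for the locations of the uncertain bits. We have also not treated schemes with $L\ge2$ whose inputs are not equiprobable.

\begin{thebibliography}{99}
\bibitem{Strassen} V. Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in {\sl Trans. Third Prague Conf. Information Theory}, 1962.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' {\sl IEEE Trans. Inform. Theory}, vol.~56, 2010.
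\bibitem{Gallager} R. G. Gallager, {\sl Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Pinsker} M. S. Pinsker, ``On the complexity of decoding,'' {\sl Probl. Peredachi Inf.}, vol.~1, 1965.
\bibitem{Massey} J. L. Massey, ``Capacity, cutoff rate, and coding for a direct-detection optical channel,'' {\sl IEEE Trans. Commun.}, vol.~29, 1981.
\bibitem{Arikan05} E. Ar{\i}kan, ``Channel combining and splitting for cutoff rate improvement,'' arXiv:cs/0508034.
\bibitem{Imai} H. Imai and S. Hirakawa, ``A new multilevel coding method using error-correcting codes,'' {\sl IEEE Trans. Inform. Theory}, vol.~23, 1977.
\bibitem{Wachsmann} U. Wachsmann, R. F. H. Fischer, and J. B. Huber, ``Multilevel codes: theoretical concepts and practical design rules,'' {\sl IEEE Trans. Inform. Theory}, vol.~45, 1999.
\bibitem{Origin} E. Ar{\i}kan, ``On the origin of polar coding,'' arXiv:1511.04838.
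\bibitem{Arikan09} E. Ar{\i}kan, ``Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' {\sl IEEE Trans. Inform. Theory}, vol.~55, 2009.
\bibitem{Fazeli} A. Fazeli, S. H. Hassani, M. Mondelli, and A. Vardy, ``Binary linear codes with optimal scaling: polar codes with large kernels,'' arXiv:1711.01339.
\bibitem{GRY} V. Guruswami, A. Riazanov, and M. Ye, ``Ar{\i}kan meets Shannon: polar codes with near-optimal convergence to channel capacity,'' arXiv:1911.03858.
\bibitem{Altug} Y. Altu\u{g} and A. B. Wagner, ``Moderate deviations in channel coding,'' arXiv:1208.1924.
\bibitem{Sahai} A. Sahai and P. Grover, ``The price of certainty: `waterslide curves' and the gap to capacity,'' arXiv:0801.0352.
\bibitem{KOP} Y. Kochman, O. Ordentlich, and Y. Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' {\sl IEEE Trans. Inform. Theory}, vol.~66, 2020.
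\bibitem{Measson} C. M\'easson, A. Montanari, T. Richardson, and R. Urbanke, ``The generalized area theorem and some of its consequences,'' {\sl IEEE Trans. Inform. Theory}, vol.~55, 2009.
\end{thebibliography}

\end{document}
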